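# Provably Tuned Learning Rates for Large Networks: Random Initialization Gives Logarithmic Dependence on Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many related tasks are needed to tune a learning rate? For piecewise-polynomial objectives, Sharma recently obtained a bound that is logarithmic in the number of weights. When training also involves exponentials or square roots, as with sigmoid units, cross-entropy or Adam, known bounds for costs such as the iteration count grow polynomially with the size of the problem. We show that random initialization closes this exponential gap. For $H$ steps of gradient descent or SGD on a sigmoid or tanh network of depth $D$ with bounded weights, about $HD\log(\text{size})/\epsilon^2$ tasks give uniform convergence over an entire interval of real step sizes. The dependence on size stays logarithmic for piecewise analytic objectives, including ReLU networks with cross-entropy loss. We prove a similar bound for tuning many hyperparameters of momentum methods and Adam, after an exponentially small perturbation of the initial state. Finally, we show that our bound for sigmoid networks cannot be extended to worst-case initialization without proving a superpolynomial lower bound on constant-free arithmetic circuits for the permanent.

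## 1 Introduction

The learning rate of gradient descent is usually chosen by trying it on some tasks and reusing the best value on others. Gupta and Roughgarden [GR16] turned this practice into a statistical question: how many tasks must be sampled so that the average cost of every step size is close to its expected cost?

Sharma [Sha25] gave answers for non-convex and non-smooth objectives. Normalize the cost to lie in $[0,1]$. For piecewise-polynomial objectives, his bound is $\tilde O(H/\epsilon^2)$ and is logarithmic in the number $d$ of weights. For Pfaffian objectives, which include sigmoid and tanh networks, it is $\tilde O(q^2d^2H^2/\epsilon^2)$. Here $q$ is the length of a Pfaffian chain, and it grows with the number of units and of training examples.

Only the first bound is informative for large models, and it covers little of modern training. Even a ReLU network leaves the piecewise-polynomial class when it is trained with cross-entropy or with Adam. Does the number of tasks then have to grow polynomially with the size of the problem?

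We show that it does not when the initial point is random. Our results are as follows.

- We bound the sample complexity of tuning the step size for piecewise analytic objectives (Theorem 3.1). No noise is added to the updates, the step size is an arbitrary real number in an interval, and the cost may be discontinuous. The objective need not be Pfaffian.
- For sigmoid and tanh networks of depth $D$, this replaces $q^2d^2H^2$ by $HD\log(\text{size})$. For ReLU networks with cross-entropy we obtain $HD(H+D)\log(\text{size})$ (Corollary 3.3).
- For momentum methods and Adam, $p$ hyperparameters can be tuned with about $pHD\log(\text{size})/\epsilon^2$ tasks, provided that the optimizer's buffers also start with a tiny random perturbation (Theorem 4.1). This covers learning-rate schedules and pre-training.
- Theorem 3.1 is tight for analytic objectives (Theorem 5.1). Removing random initialization from Corollary 3.3 would settle an open problem in algebraic complexity, even for a single gradient step (Theorem 5.2).

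Unlike [Sha25], we bound the data and the range of step sizes, and we declare a run divergent when its weights leave a box. These bounds enter only logarithmically. The scale of the random initialization enters Theorem 3.1 only through a double logarithm.

### 1.1 Related work

When both the dynamics and the cost are nearly Lipschitz in the step size, one can discretize the step size [GR16, JLC24]. Our concern is the discontinuities caused by stopping rules, classification errors and ReLU gradients. These are usually handled by algebraic sign counting [BIW22, Sha25, GRRP26], or by Khovanskii's bound [KM97, BNS25], which is the source of the factor $q^2$. Worst-case lower bounds in terms of $H$ appear in [Sha26].

Using randomness in the instance to spread out discontinuities goes back to [GR16] and to dispersion [BDV18]. Those arguments pay the logarithm of the inverse distance to a discontinuity. In Section 3, our bound on that logarithm is exponential in $H$, so we need a different argument.

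Several of our tools have earlier sources. Lemma 3.2 is a quantitative form of the fact that gradient descent pulls null sets back to null sets [LSJR16, CG25]. Counting real zeros through complex growth is classical [IY96]. Section 4 combines the reversibility of momentum [MDA15] with a variation estimate in the style of Lasota and Yorke [LY73]. Theorem 5.2 adapts the argument behind Koiran's real $\tau$-conjecture [Koi11, Bür09]. That conjecture holds on average for Gaussian coefficients [BB20], but trained weights are neither Gaussian nor independent.

## 2 Notation and preliminaries

Fix $R\ge1$, and let $X_0=[-R,R]^d$ and $X=[-2R,2R]^d$. A *task* specifies, for each $t\le H+1$, a vector field $G_t$, a stopping function $s_t$ and a cost $c_t$ with values in $[0,1]$. An *instance* is a task together with an initial point $x_1$.

> **Algorithm 1: Gradient descent (step size $\eta$).** For $t=1,\dots,H+1$:
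> 1. If $x_t\notin X_0$, halt with cost $1$.
> 2. If $s_t(x_t)<0$ or $t=H+1$, halt with cost $c_t(x_t)$.
> 3. Set $x_{t+1}=x_t-\eta\,G_t(x_t)$.

Write $\ell(\eta)$ for the resulting cost. The iteration count of [Sha25], divided by $H$, corresponds to $G_t=\nabla f$, $s_t=\|\nabla f\|^2-\theta^2$ and $c_t=\min(t,H)/H$. A final validation cost corresponds to $s_t\equiv-1$. Allowing $G_t$ to depend on $t$ covers minibatches and any fixed shape of schedule.

**Definition 1.** Fix $M\ge\max(2,d,R)$ and $b\ge1$. A function $h$ is *regular* if it is holomorphic with $|h|\le M$ on the points of $\mathbb C^d$ at $\ell_\infty$-distance less than $1/M$ from $X$, and is real at real points. It is *nondegenerate* if
$$\operatorname{vol}\{x\in X:|h(x)|\le\tau\}\le 2^b\tau^{1/b}\qquad\text{for all }\tau\in(0,1).$$

Nondegeneracy is a weak requirement, because our bounds depend only on $\log b$.

**Definition 2.** A task is *piecewise analytic* if each triple $(G_t,s_t,c_t)$ is computed on $X_0$ by a decision tree of the following kind.

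- An internal node holds at most $S$ regular nondegenerate *tests*, where $S\ge1$. It branches on their signs in $\{-,0,+\}$.
- A leaf holds regular functions giving $s_t$, $c_t$ and the coordinates of $G_t$. The function giving $s_t$ is nondegenerate.

We write $L$ for a bound on the sum of the depths of the $H+1$ trees. Thus $L=0$ describes analytic objectives with a stopping rule.

A distribution over instances is *randomly initialized* if, conditionally on the task, $x_1$ has a density bounded by $2^b$. The distribution of the task is arbitrary.

**Learning theory background.** We say that $m$ samples give $(\epsilon,\delta)$-*uniform convergence* if, with probability at least $1-\delta$, the average cost on $m$ independent instances is within $\epsilon$ of the expected cost for all hyperparameter values simultaneously. We take $\epsilon,\delta\le1/2$ and make the usual measurability assumptions. For iteration counts in $[0,H]$, replace $\epsilon$ by $\epsilon/H$.

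**Lemma 2.1.** *Suppose that, with probability at least $1-\epsilon/4$, the function $\ell$ has total variation at most $V\ge2$ on an interval $I$. Then $O(\epsilon^{-2}\log(V/\delta))$ samples give $(\epsilon,\delta)$-uniform convergence on $I$.*

*Proof.* Replace $\ell$ by zero when its variation exceeds $V$. Expectations change by at most $\epsilon/4$. By Hoeffding's inequality, with probability $1-\delta/2$ all sample averages change by at most $\epsilon/2$.

For the modified functions, let $v(\eta)$ be the sample average of the variation up to $\eta$. If $|v(\eta)-v(\eta')|\le\alpha^2$, then the costs at $\eta$ and $\eta'$ are within $\alpha$ in the empirical $L_2$ norm. The covering number at scale $\alpha$ is therefore at most $1+V/\alpha^2$. Dudley's entropy integral and McDiarmid's inequality bound the remaining deviation by $O(\sqrt{\log(V/\delta)/m})$ with probability $1-\delta/2$. ∎

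We also use a standard consequence of Jensen's formula.

**Lemma 2.2.** *Let $g$ be holomorphic near the disc $|z-z_0|\le2\rho$, with $|g|\le M$ there and $|g(z_0)|\ge\tau>0$. Then $g$ has at most $\log_2(M/\tau)$ zeros with $|z-z_0|\le\rho$.*

## 3 Sample complexity of tuning the step size under random initialization

| Parameter | Setting | Bound on $\epsilon^2m$ | Result |
|---|---|---|---|
| Step size | Pfaffian, worst-case initial point | $\tilde O(q^2d^2H^2)$ | [Sha25] |
| Step size | Analytic | $\Theta(H\log M)$ | Theorems 3.1, 5.1 |
| Step size | Sigmoid, tanh, GELU or sine network | $O(HD\log(dnR))$ | Corollary 3.3 |
| Step size | Network that also has ReLU units | $O(HD(H+D)\log(dnR))$ | Corollary 3.3 |
| $p$ hyperparameters | Momentum or Adam on these networks | $O(pHD\log(dnR))$ | Theorem 4.1 |

*Table 1. Here $n$ is the number of examples in a task. Logarithmic terms in $\epsilon$, $\delta$, $b$ and the perturbation size are omitted.*

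The difficulty is that gradient descent can destroy the randomness of its initial point. On $\|x\|^2/2$, a step of size $1$ erases it completely. We show that this cannot happen throughout an interval of step sizes. In every short interval, each relevant test has magnitude at least roughly $\exp(-d^{O(H)})$ at some point.

This estimate is very weak, but two logarithms are applied to it. Jensen's formula applies one to bound the number of zeros, including those near exceptional step sizes. Lemma 2.1 applies the other.

### 3.1 Gradient descent for piecewise analytic functions

**Theorem 3.1.** *Let $\mathcal D$ be any randomly initialized distribution over piecewise analytic instances. Let $N\ge2$ be an upper bound on $d,S,L,b,\log M$ and $\log(1/\epsilon)$. Then*
$$m=O\!\left(\frac1{\epsilon^2}\Big(H\log M+(L+1)\big(H\log(2d)+\log N\big)+\log\frac1\delta\Big)\right)$$
*samples from $\mathcal D$ give $(\epsilon,\delta)$-uniform convergence over all $\eta\in I=[0,M]$.*

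Throughout the proof, $\Lambda=M^{c}$ for a large absolute constant $c$. Let $G$ have regular coordinates, let $|\eta|\le M+1$, and put $\psi_\eta(z)=z-\eta G(z)$. Consider the convex set of complex points within $1/(2M)$ of $X$. By Cauchy's estimates, on this set the Jacobian of $\psi_\eta$ has norm at most $\Lambda/2$ and is $\Lambda$-Lipschitz. Since $d\le M$, this holds with either the $\ell_2$ or the $\ell_\infty$ norm.

**Lemma 3.2.** *Define $\Psi(\eta,x)=(\eta,\psi_\eta(x))$ on $I\times X$. Put $\nu=3d^2$ and $A=2\Lambda^{4d^2}$. Every Borel set $E\subset\mathbb R^{d+1}$ satisfies*
$$\operatorname{vol}\Psi^{-1}(E)\le A\,(\operatorname{vol}E)^{1/\nu}.$$

*Proof.* Fix $\alpha\in(0,1/2]$. Call $(\eta,x)$ *bad* if the Jacobian $J(\eta,x)=\mathrm{Id}-\eta\,DG(x)$ has an eigenvalue of modulus at most $\alpha$.

Fix $x$ and an eigenvalue $\lambda$ of $DG(x)$. If $|1-\eta\lambda|\le\alpha$ for some $\eta\in I$, then $|\lambda|\ge1/(2M)$. All such $\eta$ therefore lie in an interval of length $2\alpha/|\lambda|\le4M\alpha$. By Fubini's theorem, the bad set has volume at most $4Md\alpha(4R)^d\le\Lambda^d\alpha$.

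At any other point $|\det J|\ge\alpha^d$, so the least singular value of $J$ is at least $s=(\alpha/\Lambda)^d$. Partition $X$ into at most $(\Lambda^2/(2s))^d$ cubes of side at most $s/(2\Lambda)$. Fix $\eta$ and a cube containing a point that is not bad. On this cube, $J$ differs from its value at that point by at most $s/2$. Hence
$$\|\psi_\eta(x)-\psi_\eta(x')\|_2\ge\tfrac s2\|x-x'\|_2$$
for $x,x'$ in the cube. The part of the cube that is mapped into the slice $E_\eta=\{y:(\eta,y)\in E\}$ thus has volume at most $(2/s)^d\operatorname{vol}E_\eta$.

Summing over cubes and integrating over $\eta$ gives
$$\operatorname{vol}\Psi^{-1}(E)\le\Lambda^d\alpha+\Lambda^{4d^2}\alpha^{-2d^2}\operatorname{vol}E.$$
Take $\alpha=(\operatorname{vol}E)^{1/\nu}$, or let $\alpha\to0$ if $E$ is null. If this value exceeds $1/2$, the claim follows instead from $\operatorname{vol}(I\times X)\le\Lambda^d$. ∎

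*Proof of Theorem 3.1.* Fix a task. We bound the total variation of $\ell$ with probability $1-\epsilon/4$ over $x_1$. Increase $b$, if necessary, so that $b\ge1+d\log_2(4R)$. This changes $\log N$ by at most a constant factor, and it makes the $2d$ *face functions* $x^{(j)}\pm R$ nondegenerate. Replacing $M$ by $4M$ makes them regular too.

*Step 1: frozen runs.* A *position* $\omega$ consists of a time $t$, a leaf of each of the first $t-1$ trees, and a node of tree $t$. There are at most $(H+1)(L+1)3^{SL}$ positions.

The functions *read* at $\omega$ are the tests of its node, or $s_t$ if the node is a leaf. If the node is a root, the face functions are read as well. At most $S+2d$ functions are read at any position.

The *frozen iterates* of $\omega$ are
$$y_1=x_1,\qquad y_{i+1}(\eta)=y_i(\eta)-\eta\,G_i^\omega(y_i(\eta))\quad(i<t),$$
where $G_i^\omega$ is the field at the chosen leaf of tree $i$. They equal the true iterates whenever the true run reaches $\omega$.

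Put $\rho=\Lambda^{-H-2}$. Suppose the run with step size $\eta_0\in I$ reaches $\omega$, so that $y_1(\eta_0),\dots,y_t(\eta_0)\in X_0$. For complex $\eta$ with $|\eta-\eta_0|<4\rho$, let $e_i=\|y_i(\eta)-y_i(\eta_0)\|_\infty$. Then $e_1=0$, and
$$e_{i+1}\le\tfrac\Lambda2e_i+M|\eta-\eta_0|$$
as long as $e_i\le1/(2M)$. By induction,
$$e_i\le\Lambda^{i-1}|\eta-\eta_0|<\frac1{2M}\qquad(i\le t).\tag{1}$$
The frozen iterates are therefore holomorphic on this disc, and they lie in $X$ when $\eta$ is real.

*Step 2: a good point in every interval.* Let $\tau\in(0,1)$. For a function $h$ read at $\omega$, define
$$E_{\omega,h}=\{(\eta,x_1)\in I\times X:\ y_2,\dots,y_t\in X,\ |h(y_t)|\le\tau\}.$$
This set is obtained from $I\times\{x\in X:|h(x)|\le\tau\}$ by taking $t-1\le H$ successive preimages as in Lemma 3.2. Since $1+\nu^{-1}+\nu^{-2}+\dots\le2$,
$$\operatorname{vol}E_{\omega,h}\le A^2M\,2^b\,\tau^{1/(b\nu^H)}.$$

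Let $E$ be the union of these sets, and let $Z(x_1)$ be the length of $\{\eta:(\eta,x_1)\in E\}$. The density bound gives
$$\mathbb E Z\le (H+1)(L+1)3^{SL}(S+2d)\,A^2M\,4^b\,\tau^{1/(b\nu^H)}.$$
Choose $\tau$ so that the right side equals $\epsilon\rho/4$, and set $K=\lceil\log_2(M/\tau)\rceil$. Then $K\le\nu^H(HN)^{O(1)}$, so
$$\log K=O\big(H\log(2d)+\log N\big).\tag{2}$$

By Markov's inequality, $Z(x_1)<\rho$ with probability at least $1-\epsilon/4$. Fix such an $x_1$. Every interval $I'\subset I$ of length $\rho$ now contains a point $\eta'$ with $(\eta',x_1)\notin E$.

*Step 3: counting zeros.* Fix such an interval $I'$. Call a position *visited* if some run with $\eta_0\in I'$ reaches it. Let $h$ be read at a visited position, and put $g(\eta)=h(y_t(\eta))$.

By (1), $g$ is holomorphic and bounded by $M$ near the disc of radius $2\rho$ about $\eta'$. Also by (1), the frozen iterates at $\eta'$ lie in $X$. Since $(\eta',x_1)\notin E$, we have $|g(\eta')|>\tau$. This holds even if the true run at $\eta'$ takes other branches. By Lemma 2.2, $g$ has at most $K$ zeros in $I'$.

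*Step 4: counting pieces.* At a visited internal position, the tests have at most $SK$ zeros in $I'$, so they take at most $2SK+1$ sign vectors there. Such a position has at most $2SK+1$ visited children. A leaf has at most one successor. The number of visited positions is therefore at most
$$P=(H+1)(L+1)(2SK+1)^L.$$

Mark the zeros in $I'$ of all functions read at visited positions. There are at most $P(S+2d)K$ marks. Between consecutive marks, all runs take the same branches and halt in the same way. This follows by induction along the run. For the divergence check, note that if the next root is not visited, then all of these runs have left $X_0$. If it is visited, its face functions have constant signs between the marks.

On each piece, the cost is either $1$ or a fixed regular function of $y_t(\eta)$. By (1), it is $\Lambda^{H+1}$-Lipschitz there, so its variation on the piece is at most $1$. Each mark or endpoint adds at most $2$. Covering $I$ by at most $2M/\rho$ intervals of length $\rho$, we find that $\ell$ has total variation at most
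$$V=O\big(M\rho^{-1}P(S+2d)K\big).$$
By (2), $\log V=O\big(H\log M+(L+1)(H\log(2d)+\log N)\big)$. Lemma 2.1 completes the proof. ∎

### 3.2 Application to neural networks

Consider feedforward networks of depth $D$ with $d\ge2$ parameters, with skip connections allowed. Every unit has its own trainable bias, and the output units are affine. Each hidden unit applies either ReLU or a function from a fixed finite list. Functions on the list are real on $\mathbb R$ and holomorphic with bounded derivative on the strip $|\operatorname{Im}z|<1$. Sigmoid, tanh, softplus, GELU, SiLU and sine all qualify.

A task has at most $n$ training and validation examples, with entries in $[-R,R]$. The field $G_t$ is the gradient of the mean squared loss or the mean softmax cross-entropy on a batch, with the convention $\mathrm{ReLU}'(0)=0$. The cost is one of the following:

- the normalized number of iterations until $\|G_t(x_t)\|<\theta$, where $\theta\le1/4$;
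- the validation error rate of $x_{H+1}$, predicting by the sign of an output or by the largest output.

**Corollary 3.3.** *Suppose that, given the task, the initial parameters (biases included) have density at most $2^{\mathrm{poly}(d)}$. Put $\lambda=\log(dnR\log(2/\epsilon))$. For networks without ReLU units,*
$$m=O\big(\epsilon^{-2}(HD\lambda+\log(1/\delta))\big)$$
*samples give $(\epsilon,\delta)$-uniform convergence over all $\eta\in[0,R]$. With ReLU units, the same holds with $HD(H+D)\lambda$ in place of $HD\lambda$.*

Independent Gaussian coordinates with standard deviation as small as $2^{-d}$ satisfy the density assumption.

*Proof.* Each tree determines the signs of the ReLU pre-activations one layer at a time. One more round determines the validation predictions. Hence $S\le nd^2$ and $L\le(H+1)D+1$. Without ReLU units, $L\le1$.

*Regularity.* Fixing the signs replaces each ReLU by the identity or by zero. By induction on the layer, all unit values are bounded by $(dR)^{O(D)}$ on $X$. The same induction shows that a complex change of size $r$ in the parameters moves each pre-activation by at most $r(dR)^{O(D)}$, as long as the earlier ones remain in the strip.

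For a suitable $r=(dR)^{-O(D)}$, all pre-activations and outputs therefore remain in the strip. There the sum of the exponentials of the outputs has positive real part, so cross-entropy is holomorphic too. Cauchy's estimates then bound the gradient. We may take $M=(dR)^{O(D)}$, large enough to bound the outputs as well.

*Nondegeneracy of the tests.* Each test is a bias plus a function of the other parameters. Its sublevel set has volume at most $2\tau(4R)^{d-1}$.

*Nondegeneracy of the stopping function.* Let $h=\sum_j(G_t^{(j)})^2-\theta^2$ with the signs fixed, and vary only one output bias $\beta$.

For the squared loss, $G_t$ is affine in $\beta$, and its $\beta$-coordinate has slope at least $1$. So $h$ is a quadratic in $\beta$ with leading coefficient at least $1$. The set where $|h|\le\tau$ has length at most $4\sqrt\tau$.

For cross-entropy, let the batch have $n'\le n$ examples. Choose the bias of a class that labels at most half of them, and put $u=e^\beta$. Then
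$$h=\frac{F(u)}{\prod_{i=1}^{n'}(u+r_i)^2},$$
where $F$ is a polynomial of degree at most $2n'$ and $0<r_i\le e^{O(M)}$. As $u\to\infty$, the $\beta$-coordinate of $G_t$ tends to a limit of at least $1/2$. The coefficient of $u^{2n'}$ in $F$ is therefore at least $1/4-\theta^2\ge1/8$.

Consequently, $|h|\le\tau$ forces $u$ to lie within $e^{O(M)}\tau^{1/(2n)}$ of a root of $F$. Since $u\ge e^{-2R}$, the corresponding values of $\beta$ have total length at most $ne^{O(M)}\tau^{1/(2n)}$.

Integrating over the other coordinates, we may take $b=O(M+n+d\log(4R))+\mathrm{poly}(d)$ in all cases. Both $\log M$ and $\log N$ are then $O(D\lambda)$, and Theorem 3.1 gives the result. ∎

**Remark 1.** Theorem 3.1 fails for a fixed initial point. Start at $0\in\mathbb R^2$, take one step with $G_1=(-1,0)$, and let the cost be $1$ exactly when
$$x^{(2)}+e^{-k}\sin(kx^{(1)})>0.$$
This test is regular and nondegenerate, with constants independent of $k$. For $k=2^j\pi$, the cost reads the $j$-th binary digit of $\eta$. So arbitrarily many tasks are shattered.

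The theorem also fails for two independently tuned step sizes, even with random initialization. An extra first step with $G(x)=x$ and step size $1$ sends every initial point to $0$. The next section shows that momentum prevents this.

## 4 Tuning multiple hyperparameters of momentum methods and Adam

Let $a\in[0,1]^p$ be a vector of hyperparameters. Consider an optimizer with weights $x_t$, buffers $w_t$, and updates
$$w_{t+1}=B_t(a)\,w_t+G_t(a,x_t),\qquad x_{t+1}=C_t(a)\,x_t-U_t(a,w_{t+1}).\tag{3}$$
The cost is $1$ if some $x_t$ leaves $X_0$, and is $c(x_{H+1})\in[0,1]$ otherwise. Outside $X_0$ we set $G_t=0$ and $c=1$.

The initial state is $(x_1,w_1)=z(a)+\xi$. Here $z$ is part of the task, and $\xi$ has independent coordinates that are uniform on $[0,\sigma]$, with $\sigma\le1$. We use $\ell_\infty$ norms and make the following assumptions for some $M\ge2$. Analyticity is not needed.

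- **(A1)** The state has dimension at most $M$. The matrices $B_t,C_t$ are diagonal with entries in $[1/M,1]$. The maps $z,B_t,C_t,U_t$ are $M$-Lipschitz, and $z,G_t,U_t$ are bounded by $M$.
- **(A2)** Each time $t\le H+1$ has at most $M$ *switches*, which include the face functions. A switch is a measurable function $h(x)$ equal to one coordinate plus a function of the others. Suppose all switches at time $t$ satisfy $|h(x)|>Mr$, and $\|(a,x)-(a',x')\|\le r$. Then $\|G_t(a,x)-G_t(a',x')\|\le Mr$. At time $H+1$, the same holds for $c$.

**Theorem 4.1.** *For any distribution over tasks satisfying (A1) and (A2),*
$$m=O\!\left(\frac1{\epsilon^2}\Big(pH\log M+p\log\frac1{\sigma\epsilon}+\log\frac1\delta\Big)\right)$$
*samples give $(\epsilon,\delta)$-uniform convergence over all $a\in[0,1]^p$.*

In particular, $\sigma$ can be as small as $M^{-H}$ at no asymptotic cost.

*Proof.* We control the variation of the density of the state. For an integrable function $\mu$, define
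$$T_j(\mu)=\sup_{s>0}\frac{\|\mu(\cdot+se_j)-\mu\|_1}{s},\qquad T(\mu)=\sum_jT_j(\mu).$$
The numerator is continuous and subadditive in $s$, so the supremum equals the limit as $s\to0$. The triangle inequality and Fatou's lemma give, respectively,
$$\|\mu(\cdot+v)-\mu\|_1\le\|v\|_\infty T(\mu),\qquad\int T(\mu(x,\cdot))\,dx\le T(\mu).\tag{4}$$

Let the state have density $\mu$, and let $h$ be a switch with distinguished coordinate $j$. Shifting the state by $3\tau e_j$ lowers the probability of $\{h\le\tau\}$ by $\Pr(-2\tau<h\le\tau)$. Therefore
$$\Pr(|h|\le\tau)\le3\tau\,T(\mu).\tag{5}$$

Fix the task and $a$. An update (3) consists of two diagonal scalings and two shears. Each scaling multiplies $T$ by at most $M$.

Consider the shear $(x,w)\mapsto(x,w+G(x))$, where $G=G_t(a,\cdot)$. The new density is $\mu'(x,w)=\mu(x,w-G(x))$, even when $G$ is discontinuous. For a buffer coordinate, $T_j$ does not change. For a weight coordinate, put $\Delta(x)=G(x+se_j)-G(x)$. Then
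$$\|\mu'(\cdot+se_j)-\mu'\|_1\le sT_j(\mu)+\iint|\mu(x,w-\Delta(x))-\mu(x,w)|\,dw\,dx.$$
Where all switches exceed $Ms$ in absolute value, (A2) gives $\|\Delta(x)\|\le Ms$. By (4), these points contribute at most $MsT(\mu)$ to the integral. The other points contribute at most twice their probability, which is at most $6M^2sT(\mu)$ by (5). Summing over $j$ gives $T(\mu')\le8M^3T(\mu)$.

The second shear is treated in the same way, with the roles of $x$ and $w$ exchanged and no switches. Initially $T\le2M/\sigma$, so $T\le M^{O(H)}/\sigma$ at all times.

By (5), there is a $\kappa=\epsilon\sigma M^{-O(H)}$, with $\kappa\le\epsilon/8$, such that the following holds for each fixed $a$. Let $F_a$ be the indicator that some switch has absolute value at most $\kappa$ during the run. Then $\mathbb EF_a\le\epsilon/8$.

Suppose $F_a=0$ and $\|a'-a\|\le\rho$. Let $r_t$ be the larger of $\rho$ and the distance between the two states at time $t$. States have norm at most $(H+2)M$. So, as long as $Mr_t\le\kappa$, assumptions (A1) and (A2) give
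$$r_{t+1}\le M^{O(1)}(r_t+H\rho).$$
For a suitable $\rho=\kappa M^{-O(H)}$, the condition $Mr_t\le\kappa$ holds throughout. The two runs then agree on whether they leave $X_0$, and their costs differ by at most $\kappa$. In all cases,
$$|\ell(a')-\ell(a)|\le\epsilon/8+F_a.$$

Take a $\rho$-net of $[0,1]^p$ with at most $(2/\rho)^p$ points. By Hoeffding's inequality and a union bound, the stated sample size estimates both $\mathbb E\ell(a)$ and $\mathbb EF_a$ to within $\epsilon/8$ at every net point. The last display then bounds the deviation at every $a'$ by $3\epsilon/4$. ∎

**Example 1.** Take the networks of Section 3.2, with the validation error rate as the cost. The switches are the face functions, the ReLU pre-activations and the output comparisons.

Heavy-ball momentum has the form (3). So do Adam and AdamW with the stabilizer inside the square root. Their buffers are the two moment estimates, and $U_t$ is extended beyond the reachable buffers by clipping its argument. Assume that the learning rates are at most $R$, that the momentum parameters are bounded away from $0$ and $1$, and that the stabilizer and the weight-decay multiplier are bounded away from $0$.

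The estimates in Corollary 3.3 then give $\log M=O(D\log(dnR))$. The leading term of $\epsilon^2m$ is:

- $HD\log(dnR)$ for the learning rate, momentum and weight decay together;
- $H^2D\log(dnR)$ for an entire schedule;
- $dHD\log(dnR)$ for a pre-trained initialization.

These have the same dependence on $H$ and $d$ as the bounds of [Sha25] for piecewise-polynomial objectives.

## 5 Beyond upper bounds

### 5.1 Tightness for analytic objectives

**Theorem 5.1.** *Let $M\ge H$ exceed an absolute constant, and let $\epsilon,\delta$ be below an absolute constant. There is a randomly initialized distribution with $L=0$, $d=H$ and $b=O(H^2\log(M/\epsilon))$ for which $(\epsilon,\delta)$-uniform convergence requires $\Omega(H\log M/\epsilon^2)$ samples.*

*Proof.* Let $R=2$, $J=\lfloor\log_{20}M\rfloor-2$ and $k=20^{J+1}$. There is no early stopping, and $G_t=\nabla f_t$ with
$$f_1=-x^{(1)},\qquad f_t=-x^{(t)}\sin(kx^{(t-1)})\quad(2\le t\le H).$$
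Starting from $0$, the final coordinates are $v_1=\eta$ and $v_t=\eta\sin(kv_{t-1})$. For $t\le H$ and $1\le j\le J$, let task $(t,j)$ have final cost $(1+\sin(20^jx^{(t)}))/2$. All these functions are regular.

We claim that every pattern of $HJ$ signs is taken by the numbers $\sin(20^jv_t)$, all with modulus at least $1/2$, at some $\eta\in[1/2,1]$.

Suppose the image of the current interval of step sizes under $v_t$ contains an interval of length $1/2$. This holds at the start for $t=1$. Every interval of phases of length $8\pi/3$ contains one of length $2\pi/3$ on which the sine has a prescribed sign and modulus at least $1/2$. Applying this for $j=1,\dots,J$ gives an interval $Y$ of length $(2\pi/3)20^{-J}$ on which all $J$ signs are correct.

By continuity, some subinterval of step sizes is mapped by $v_t$ exactly onto $Y$. On it, $\sin(kv_t)$ takes both values $\pm1$, so the image of $v_{t+1}$ contains $[-1/2,1/2]$. This proves the claim by induction.

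Draw the task uniformly, and draw $x_1$ uniformly from a cube about $0$ of side $\epsilon M^{-O(H)}$. As in (1), this changes each cost by at most $\epsilon$ for $\eta\le1$. Let $\hat\pi$ be the empirical distribution of the tasks and $\pi$ the uniform one. Choosing the sign pattern of $\hat\pi-\pi$ gives a deviation of at least $\frac14\|\hat\pi-\pi\|_1-2\epsilon$. With constant probability, $\|\hat\pi-\pi\|_1=\Omega(\min\{1,\sqrt{HJ/m}\})$, by the standard estimate for multinomial samples. Hence $m=\Omega(HJ/\epsilon^2)$. ∎

### 5.2 A barrier for worst-case initialization

Remark 1 leaves open whether shallow sigmoid networks with small weights need random initialization. We show that it would be very hard to prove that they do not. An arithmetic circuit is *constant-free* if its only constants are $\pm1$. No superpolynomial lower bound is known for such circuits computing the permanent.

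**Theorem 5.2.** *Suppose the permanent has constant-free circuits of polynomial size. Then for every $r\ge4$ there are $r$ instances as in Section 3.2, with fixed initial points, whose validation errors take all $2^r$ patterns as $\eta$ ranges over $[0,1]$. They use sigmoid networks with $r^{O(1)}$ parameters and depth $O(\log^2r)$, and they have $H=1$ and $n=R=3$.*

Uniform convergence on these instances requires $\Omega(r)$ samples. So a worst-case bound that is polynomial in $H$, $D$ and $\log(dnR)$ would imply a superpolynomial lower bound for the permanent.

*Proof.* We use four known results, in which $\mathsf{CH}$ denotes the counting hierarchy.

1. Under the hypothesis, $\mathsf{CH}\subseteq\mathsf{P/poly}$ [Bür09].
2. Consider a product of at most $2^r$ linear integer polynomials, where the $l$-th factor is computable from $l$ in time $r^{O(1)}$. The signs and individual bits of its coefficients are computable in $\mathsf{CH}$ [HAB02, Bür09].
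3. A family of multilinear polynomials whose coefficients lie in $\{0,\pm1\}$ and are computable in $\mathsf{P/poly}$ belongs to $\mathsf{VNP}$. Under the hypothesis, it therefore has polynomial-size arithmetic circuits over $\mathbb Q$ [Val79].
4. A polynomial of degree $r^{O(1)}$ with circuits of size $r^{O(1)}$ has such circuits of depth $O(\log^2r)$ [VSBR83].

*Polynomials that read bits.* Let $Q=2^r$, and write $l_i$ for bit $i$ of an integer $l$. For $0\le i<r$, define
$$P_i(Y)=\prod_{\substack{1\le l<Q\\ l_i\ne(l-1)_i}}\big(2Q^2(Y-1)-2l+1\big)=\sum_{e<Q}p_{i,e}Y^e.$$
Along the points $Y_l=1+l/Q^2$, for $0\le l<Q$, the polynomial $P_i$ is nonzero and changes sign exactly when bit $i$ changes. So $(P_0,\dots,P_{r-1})$ takes every sign pattern at these points. Note that $Y_l=e^{\eta_l/Q}$ for some $\eta_l\in[0,1]$.

Each $|p_{i,e}|$ is at most $(6Q^2)^Q<2^{Q^2}$. Define the multilinear polynomial
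$$F_i(u,v,z)=\sum_{e<Q}\ \sum_{l<Q^2}\operatorname{sgn}(p_{i,e})\,\mathrm{bit}_l(|p_{i,e}|)\prod_{j<r}u_j^{e_j}v_j^{1-e_j}\prod_{j<2r}z_j^{l_j}.$$
By results 1–4, it has a circuit of size $r^{O(1)}$ and depth $O(\log^2r)$.

Let $\varphi$ be the sigmoid. Substitute $z_j=2^{2^j}$, $v_j=1-u_j$ and $u_j=\varphi(2^{j-r}\eta)$. Since $u_j/v_j=(e^{\eta/Q})^{2^j}$, the circuit outputs $P_i(e^{\eta/Q})\prod_jv_j$, which has the sign of $P_i(e^{\eta/Q})$.

*Conversion to a network.* Absorb additions and constants into affine combinations. Replace each product $\alpha\beta$ by the four-unit expression
$$\frac{\varphi(1+\kappa(\alpha+\beta))+\varphi(1-\kappa(\alpha+\beta))-\varphi(1+\kappa(\alpha-\beta))-\varphi(1-\kappa(\alpha-\beta))}{4\varphi''(1)\kappa^2}.$$
Since $\varphi''(1)\ne0$, this tends to $\alpha\beta$ uniformly on bounded sets as $\kappa\to0$.

Fix an error tolerance per gate that preserves the output signs at all $\eta_l$. Choose $\kappa$ gate by gate in topological order, small enough to meet this tolerance and to put the gate's incoming weights and biases in $[-2,2]$. Finally, multiply the output by a small positive constant so that its weights, bias and value lie in $[-2,2]$. Call this output $o_2$.

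*The training data.* Give the network a scalar input $\zeta$, which feeds only the first-layer units $u_j=\varphi(w_j\zeta+\beta_j)$. Initially $w_j=\beta_j=0$. Add another output $o_1=4\sum_j2^{j-r}u_j$.

Train all parameters on the two inputs $\zeta=\pm1$, using the mean of half the squared error. Choose the labels so that the initial residual of $(o_1,o_2)$ is $(-\zeta,0)$. These labels lie in $[-3,3]$.

At the initial point, both examples have identical activations. Their gradient contributions therefore cancel for every parameter other than the $w_j$. The derivative with respect to $w_j$ is $-4\cdot2^{j-r}\varphi'(0)=-2^{j-r}$. One step thus sets $w_j=2^{j-r}\eta$ and changes nothing else.

Use the single validation input $\zeta=1$ with a positive label, classified by the sign of $o_2$. At $\eta=\eta_l$, the error on instance $i$ is determined by the sign of $P_i(Y_l)$. All $2^r$ patterns occur. ∎

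## 6 Conclusion

With random initialization, the number of tasks needed to tune gradient descent is logarithmic in the size of the network for the standard activations and losses. The same holds for schedules, momentum and Adam once the buffers are slightly perturbed, while a worst-case version would imply new circuit lower bounds. Two questions remain open. We do not know whether the factor $H^2$ for ReLU networks in Corollary 3.3 is necessary. We also do not know whether a single learning rate for Adam satisfies a similar bound when the buffers start at exactly zero.

## References

- [BB20] I. Briquel and P. Bürgisser. The real tau-conjecture is true on average. *Random Structures & Algorithms*, 2020.
- [BDV18] M.-F. Balcan, T. Dick and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.
- [BIW22] P. Bartlett, P. Indyk and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.
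- [BNS25] M.-F. Balcan, A. T. Nguyen and D. Sharma. Algorithm configuration for structured Pfaffian settings. *TMLR*, 2025.
- [Bür09] P. Bürgisser. On defining integers and proving arithmetic circuit lower bounds. *Computational Complexity*, 2009.
- [CG25] A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. 2025.
- [GR16] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *ITCS*, 2016.
- [GRRP26] S. Goyal, R. Rongali, R. Ray and B. Póczos. Generalization guarantees on data-driven tuning of gradient descent with Langevin updates. arXiv:2604.13130.
- [HAB02] W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.
- [IY96] Yu. Ilyashenko and S. Yakovenko. Counting real zeros of analytic functions satisfying linear ordinary differential equations. *J. Differential Equations*, 1996.
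- [JLC24] X. Jiao, J. Liu and Z. Chen. Learning complexity of gradient descent and conjugate gradient algorithms. arXiv:2412.13473.
- [KM97] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- [Koi11] P. Koiran. Shallow circuits with high-powered inputs. *Innovations in Computer Science*, 2011.
- [LSJR16] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- [LY73] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS*, 1973.
- [MDA15] D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
- [Sha25] D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084.
- [Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
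- [Val79] L. G. Valiant. Completeness classes in algebra. *STOC*, 1979.
- [VSBR83] L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Computing*, 1983.
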